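# Model Checking a Finite Heart Model Is Undecidable Without a Time Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal verification of an Implantable Cardioverter Defibrillator (ICD) needs a model of the heart that it monitors. Abbas, Jang, Jiang and Mangharam model the heart as a grid of diffusively coupled hybrid automata, and derive finite abstractions under the assumption that executions have bounded duration. We show that this assumption cannot be removed. We construct one finite grid, with rational parameters that vary from cell to cell, for which mode reachability from a given rational state is undecidable. This heart has no finite bisimulation that respects its modes. For a suitable placement of the electrodes, it is undecidable whether its electrogram ever reaches a fixed threshold. It also has a safe initial state whose safety cannot be proved by any finite abstraction definable in an o-minimal expansion of the real exponential field. The cells interact only by nearest-neighbor diffusion, and each fires once per beat. The results concern the exact, noise-free model, with parameters that are engineered rather than physiological.

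## 1. Introduction

An ICD watches the electrical activity of the heart for years, and delivers therapy when it detects a dangerous rhythm. Abbas et al. [1] proposed to verify such devices against a hybrid model of the heart muscle. The model is a square grid of cells. Each cell follows a piecewise linear action potential and is excited by current diffusing from its neighbors.

Their Theorem 3.1 places this model among the STORMED systems [12], which have finite bisimulations. Their Section 7 proposes to compute finite simulations from definable over-approximations of reach sets, and to refine them using counterexamples.

Theorem 3.1 of [1] assumes that executions have bounded duration. The justification is that an ICD decides within about 30 seconds and then resets its variables. The heart, however, is not reset. To ask whether a given heart can *ever* produce a given signal is to ask about unbounded time. One might hope that the bound can be dropped, since the model is very restricted. It has finitely many cells, its voltages are bounded and continuous, and its only interaction is passive diffusion. In this paper we show that these restrictions still leave room for a universal computer.

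The closest work on cardiac tissue is by Scarle [11], who built a universal logic gate in a simulated cardiac model and argued that the halting problem could limit the prediction of arrhythmias. A fixed finite tissue holds finitely many Boolean gates, so that argument does not give undecidability for it. A recent universality result for reaction–diffusion equations [14] goes through a differential equation with unbounded registers. Classical undecidability proofs for hybrid systems [3, 6] design the guards and flows freely, whereas here their form is prescribed. Ashwin and Borresen [4] obtain finite-state computation from nearly synchronized oscillators.

The closest construction is due to Maass [8], who simulates Turing machines with a finite network of spiking neurons. We borrow his ideas of storing data in phase differences and computing on the linear flanks of pulses. His neurons have directed excitatory and inhibitory synapses and perform exact arithmetic. Heart cells are coupled in both directions on a planar grid, and each firing time solves a transcendental equation that involves the cell's own past.

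Our first contribution is a fixed heart that simulates a universal two-counter machine (Theorem 3.1). Its memory consists of six pairs of identical cells. The logarithm of the time lag within a pair acts as a timer, which runs up and down at two rates that we do not control exactly. We give a way of counting in which these rates cancel and bounded timing errors are harmless.

Our second contribution is a single safe execution of this heart that has no o-minimal inductive invariant (Theorem 3.2). Refinement of definable abstractions can therefore never prove it safe. Invariants of this kind were studied for linear loops by Almagor et al. [2].

We also use three familiar devices: phase reduction [7], planar crossovers [9], and the encoding of a counter by two drifting variables [5].

**Organization.** Section 2 fixes terminology, and Section 3 gives the model and the main theorems. Section 4 shows how to count with inexact timers. Section 5 builds the required modules from heart cells, and Section 6 analyzes their composition. Section 7 derives the main theorems and treats the electrogram.

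## 2. Hybrid systems and counter machines

### 2.1 Transition systems and o-minimality

A hybrid automaton defines a transition system whose transitions are jumps and flows within a mode. As in [1], jumps are urgent, so a flow stops when a guard becomes enabled.

A *finite bisimulation* is an equivalence relation with finitely many classes in which equivalent states can match each other's transitions up to equivalence. It *respects the modes* if equivalent states have the same mode.

The *quotient* by a finite partition has a transition between two blocks whenever some pair of their states has one. It simulates the system. It *proves a state safe* if no block reachable from that state's block meets the bad set.

An expansion of the real field is *o-minimal* if every subset of $\mathbb R$ definable in it, with parameters, is a finite union of points and intervals. The structure $\mathcal L_{\exp}=(\mathbb R,<,+,\cdot,\exp)$ used in [1] is o-minimal [13].

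### 2.2 Counter machines

A two-counter machine has configurations $(s,\nu_1,\nu_2)$, where $s$ is one of finitely many states and $\nu_j\in\mathbb N$. A step reads $s$ and which counters are zero. It then changes $s$ and adds some $\iota_j\in\{-1,0,1\}$ to each $\nu_j$, never making it negative.

There is a machine with a state $s_U$ such that the set of $\nu$ for which it halts from $(s_U,\nu,0)$ is r.e.-complete [10]. We add to it a routine with entry state $s_E$. From $(s_E,\nu,0)$, the routine halts if $\nu$ is odd and goes to $(s_E,\nu+2,0)$ if $\nu$ is even. Call the resulting machine $M$.

## 3. Heart model

### 3.1 Cellular automata model

A *heart* is an $N\times N$ grid of cells. The state of cell $c$ consists of its mode, its voltage $V_c$, and the time since its last jump. Its diffusion term is

$$I_c=\frac1{R_c}\sum_{k\sim c}(V_k-V_c),\qquad 0<R_c<\infty,$$

where $k$ ranges over its grid neighbors. This is Eq. (2) of [1] with equal horizontal and vertical constants and an insulating boundary. The modes are listed below. ERP and RRP are the effective and relative refractory parts of Phase 3.

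| Mode | $\dot V_c$ | Exit |
|---|---|---|
| Phase 4 | $I_c$ | to Phase 0 at $V_{th}$ |
| Phase 0 | positive constant | to Phase 1 at $V_{max}$ |
| Phase 1 | negative constant | to Phase 2 after a fixed time |
| Phase 2 (plateau) | $0$ | to ERP after time $PD_c$ |
| ERP | $-b_c<0$ | to RRP at $V_{th}$ |
| RRP | see below | to Phase 4 at $V_{min}$, to Upstroke 2 at $V_{th,2}$ |
| Upstroke 2 | positive constant | at $V_{max,2}$, see below |

We leave two details open, because the proof works for every choice. The flow in RRP may be $-b_c$, $I_c$ or $I_c-b_c$. Upstroke 2 may lead to Phase 1 or directly to Phase 2. We call these choices the *variants* of the model.

The voltage levels are common to all cells. Conduction constants, slopes and durations may depend on the cell.

A cell is *listening* if it is in Phase 4, when the RRP flow is $-b_c$, or in RRP, in the other variants. Given two cells $\alpha$ and $\omega$, let $\mathit{Bad}$ be the set of states in which $\alpha$ is listening and $\omega$ is in ERP.

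**Theorem 3.1.** *Fix a variant and rational levels $V_{min}<V_{th}<V_{th,2}<V_{max,2}<V_{max}$. There are a heart $\mathcal H$ with rational parameters, two cells $\alpha,\omega$, and a computable sequence of rational states $\xi_0,\xi_1,\dots$ with the following properties.*

1. *The set of $\nu$ such that the execution from $\xi_\nu$ reaches Bad is r.e.-complete.*
2. *On that set, the time needed to reach Bad is not bounded by any total computable function of $\nu$.*
3. *$\mathcal H$ has no finite bisimulation that respects the modes.*

*Each of these executions divides into beats of a fixed length, in which every cell fires exactly once.*

**Theorem 3.2.** *The same heart has a rational state $\xi$ from which Bad is unreachable, and for which the following holds in every o-minimal expansion of $\mathcal L_{\exp}$. Every definable set that contains $\xi$ and is closed under transitions meets Bad. In particular, no quotient by a finite definable partition proves $\xi$ safe.*

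### 3.2 A single firing

Put $(v_0,v_1,v_2)=(V_{min},V_{th},V_{max})$ if the RRP flow is $-b_c$, and $(v_0,v_1,v_2)=(V_{th},V_{th,2},V_{max,2})$ otherwise. In our executions every cell repeats the following cycle.

- It listens while its voltage rises from $v_0$ to $v_1$. This time interval is its *window*, at the end of which it *fires*.
- It rises linearly to $v_2$ in time $U_c$. This is its *upstroke*.
- It reaches a plateau level $v_p>v_1$ and stays there. If the cycle includes Phase 1, we let that phase last $1/2$ and end at a fixed rational $v_p\in(V_{th,2},V_{max,2})$. Otherwise $v_p=v_2$.
- It falls linearly to $v_0$ in time $D_c$. This is its *downstroke*, whose starting point is its *corner*.

Write $H_\uparrow=v_2-v_1$ and $H_\downarrow=v_p-v_0$. Let $A_c$ be the constant time from a firing to the start of the next window.

Let $h_c=R_c/\deg(c)$, and let the *input* $u$ of $c$ be the mean voltage of its neighbors. In the window,

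$$h_c\dot V_c=u-h_c\beta_c-V_c,$$

where $\beta_c$ is $0$ or $b_c$ according to the variant. For $u>v_1$ define

$$\Phi(u)=\log\frac{u-v_0}{u-v_1},\qquad\text{so that }\Phi'(u)<0.$$

**Lemma 3.3.** *Let $h_c\le h$, and let $h\to0$ with $\beta_c$ fixed. Suppose the window opens at time $e$. Near $e$, let the input have a fixed Lipschitz bound and take values in a fixed compact subinterval of $(v_1,\infty)$.*

*(a) The window has length $\ell=h_c\big(\Phi(u(e))+O(h)\big)$.*

*(b) For a fixed input, the firing time $\varphi(e)$ satisfies $\varphi'(e)=1+O(h_c)$.*

*(c) If the input is affine with slope $m$ on the window, then $\ell=\Lambda_m(u(e))$, where $\Lambda_m$ is smooth and $\Lambda_m'=h_c(\Phi'+O(h))$.*

*Proof.* Until the cell fires, $\psi=u-h_c\beta_c-V_c$ lies between two positive constants. Hence $\ell=O(h_c)$, and $u=u(e)+O(h)$ on the window. Comparison with constant inputs gives (a).

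Implicit differentiation of $V_c(\varphi(e))=v_1$, together with $\dot\psi=\dot u-\psi/h_c$, gives

$$\varphi'(e)=\frac{\psi(e)\exp(-\ell/h_c)}{\psi(\varphi(e))}=\exp\Big(-\int_e^{\varphi(e)}\frac{\dot u}{\psi}\,dt\Big).$$

This proves (b). In case (c), implicit differentiation with respect to $u(e)$ gives

$$\Lambda_m'=-h_c\,\frac{1-\exp(-\ell/h_c)}{\psi(\varphi(e))}.$$

Now use (a) and the identity $(1-\exp(-\Phi(u)))/(u-v_1)=-\Phi'(u)$. ∎

## 4. Counting with inexact timers

We first describe the abstract device that the heart will implement.

A *timer program* is a finite directed graph of control states acting on six timers. In each state some timers *drain* and the others *fill*. Each edge $p\xrightarrow{i}q$ is labeled by a timer $i$ that drains in $p$ and fills in $q$. Edges leaving a state have distinct labels, and there are no cycles of length two.

Fix $\rho\in[3/2,3]$ and $K\ge1$. Timer $j$ has a real *level* $L_j$. Its rate $r_j(q)$ is $-1$ if it drains in $q$ and $\rho$ if it fills.

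A *checkpoint* for $p\xrightarrow{i}q$ is a vector of levels with $-K\le L_i<0$ and $L_j\ge K$ for $j\ne i$. A *stage* from this checkpoint is any sequence $L(0),L(1),\dots$ that starts there and satisfies

$$L_j(n)\ge-K,\qquad |L_j(n)-L_j(0)-r_j(q)\,n|\le K\quad\text{for all }j.\tag{1}$$

It ends as soon as a timer that drains in $q$ has negative level. We say that this timer *empties*. The stage *ends properly* if its last vector is a checkpoint for an edge leaving $q$.

**The program for $M$.** Group the timers into pairs $(j^+,j^-)$ for $j=0,1,2$, with *gaps* $G_j=L_{j^+}-L_{j^-}$. Timers fill unless stated otherwise. A *flip* of pair $j$ has two stages:

1. Drain both timers until one empties, and record which.
2. Drain only the other timer until it empties. Then exchange the names $j^+$ and $j^-$.

A *round* flips pairs $1$, $2$ and $0$, in this order. For $j=1,2$, the program takes $\nu_j$ to be zero if and only if $j^+$ emptied first. This determines the next state of $M$ and the increments $\iota_j$. During the sixth stage of the round, the program also drains $j^-$ if $\iota_j=1$, and $j^+$ if $\iota_j=-1$. These extra timers label no outgoing edges.

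A control state records the state of $M$, the stage number, the current names, and the observations of the current round. When $M$ halts, the program enters a sink $q_H$ in which all timers fill.

For each of $s_U$ and $s_E$ we add a start state. It drains only $0^-$ and has a single edge, leading to the first stage of a round. All the conditions on timer programs hold, and the program does not depend on $\rho$ or $K$.

Let $\mu=1+1/\rho$, and let $\Gamma$ be a large multiple of $K$. Consider a checkpoint for an edge that begins a round with machine state $s$. It *encodes* $(s,\nu_1,\nu_2)$ if its five positive levels are at least $\Gamma$ and

$$\big|G_j-\mu(\nu_j-\tfrac12)G_0\big|+\Gamma(\nu_j+3)\le G_0/6,\qquad j=1,2.\tag{2}$$

Thus $G_0$ is the unit in which the counters are measured.

**Lemma 4.1.** *Let $\Gamma/K$ be a sufficiently large absolute constant. From a checkpoint that encodes a non-halting configuration, the next six stages end properly, whatever the errors in (1). If the successor configuration is halting, the last edge enters $q_H$. Otherwise the last checkpoint encodes the successor.*

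*Proof.* The constants in $O(K)$ are absolute. Since $\mu\ge4/3$, (2) gives $G_0\ge18\Gamma$ and $|G_j|\ge G_0/2$. It also shows that, for $j=1,2$, we have $G_j<0$ if and only if $\nu_j=0$. A gap changes by at most $2K$ in any stage in which its two timers have the same rate.

We claim that at the end of each stage, all levels except the one meant to empty are at least $\Gamma$. By induction, the draining timers start the stage at level at least $\Gamma$, so the stage lasts at least $\Gamma-K$. Every filling timer therefore ends at level at least $-2K+\frac32(\Gamma-K)\ge\Gamma$.

In the first stage of the flip of pair $j$, the lower timer empties, so the zero test is correct. The other timer ends at level $|G_j|+O(K)\ge\Gamma$.

It remains to check the extra timers drained in the sixth stage. The first four stages last at least $|G_1|+|G_2|-O(K)\ge G_0-O(K)$, and pair $0$ fills throughout them. The fifth stage therefore lasts at least $\rho G_0-O(K)$. At its end, all timers of pairs $1$ and $2$ have level at least $\rho^2G_0-O(K)$. The sixth stage lasts at most $G_0+O(K)$, so they stay above $\Gamma$. This proves the claim.

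The second stage of a flip lasts $|G_j|+O(K)$, and the timer that emptied first fills during it. After the exchange of names, the gap is $\rho G_j+O(K)$. Including the extra drains, the gaps after the round are

$$G_0'=\rho G_0+O(K),\qquad G_j'=\rho G_j+\iota_j(1+\rho)G_0+O(K).$$

Let $\epsilon_j=G_j-\mu(\nu_j-\frac12)G_0$, and define $\epsilon_j'$ likewise from $G'$ and $\nu_j'=\nu_j+\iota_j$. Since $\mu\rho=1+\rho$, we get $\epsilon_j'=\rho\epsilon_j+O(K(\nu_j+3))$. Hence

$$G_0'/6-|\epsilon_j'|\ \ge\ \big(\tfrac32\Gamma-O(K)\big)(\nu_j+3)\ \ge\ \tfrac43\Gamma(\nu_j+3)\ \ge\ \Gamma(\nu_j'+3).\qquad∎$$

## 5. Modules made of heart cells

Every cell will fire once in each beat of length $T$. Cell $c$ has a *nominal time* $\tau_c$. In beat $n$ its window opens at

$$e_c(n)=nT+\tau_c+\sigma x_c(n),$$

where $\sigma>0$ is a small scale. This defines the *phase* $x_c(n)$, which is the signal carried by the cell.

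The *nominal waveform* of $c$ neglects the length of the window. It has its corner at $l_c=\tau_c-D_c$ and its upstroke on $(\tau_c,\tau_c+U_c)$. It equals $v_p$ outside the *active interval* $[l_c,\tau_c+U_c+\frac12]$.

Cell $c$ *hears* a neighbor $k$ if $\tau_c$ lies in the active interval of $k$. A neighbor that is not heard contributes exactly the constant $v_p$ to the input. This is how two-way diffusion carries one-way signals. For example, if

$$\tau_k<l_c<\tau_c<\tau_k+U_k,\tag{3}$$

then $c$ hears the upstroke of $k$, while $k$ does not hear $c$.

Cells that hear nobody are *free*, and will have phase $0$ forever. A free cell placed next to $c$ so that (3) holds is a *reference* for $c$. All constants chosen in this section, apart from $T$, are rational.

### 5.1 Control circuit

The heart will contain a *state cell* with phase $z_q$ for each control state $q$. Timer $i$ will contain two *twin* cells $a_i,a_i'$, with *lag* $\delta_i=x_{a_i'}-x_{a_i}$.

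Write $t_+=\max(t,0)$ and $S(t)=\min(1,10t_+)$. Put $Z_q=S(z_q-0.6)$ and $E_i=S(\delta_i-0.2)$. The control circuit computes $-z_{q_H}$ and the values

$$F_q=\min\Big\{\max\big\{S(z_q-0.2),\ \max_{p\xrightarrow{i}q}\min(Z_p,E_i)\big\},\ \ 1-\max_{q\to r}Z_r\Big\},\tag{4}$$

$$y_i=\Big(7-8\sum_{q:\ i\text{ drains in }q}Z_q\Big)_+.\tag{5}$$

Empty maxima are $0$. The value $F_q\in[0,1]$ is fed to state cell $q$, and $y_i\in[0,7]$ is fed to timer $i$.

These functions are computed by an acyclic circuit with two kinds of gates. A *linear gate* computes $\lambda(\bar x+\kappa)$, where $\lambda\ne0$ and $\bar x$ is the mean of its one or two inputs. A *rectifying gate* computes $x_+$.

Draw the circuit from left to right. Replace each crossing of signals $x,y$ by the planar left-to-right circuit that computes $t=(x+y)/2$, and then $2t-x$ and $2t-y$ on either side of $t$. The result is planar and still acyclic.

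List the outputs in the same order as the corresponding inputs, and join them by nested return arcs. The arc for $q$ carries state cell $q$. The arc for $i$ carries the last rectifying gate of (5), then timer $i$, then the two outputs of the timer side by side. The wire carrying $-z_{q_H}$ ends in a cell $\omega$.

Magnify this drawing and route it on a grid, away from the boundary. Each wire becomes a tree of cells. We leave enough space that no unintended adjacencies occur. Gates and timers have the following shapes, where `o` is a wire cell and `r` is a reference.

```
          gate                        timer
  .   .   r   .   r   .         .   o   .   o   .
  o   c0  c1  c2  c3  o         r   a   P   a'  r
  .   o   .   r   .   .         .   .   o   .   .
```

### 5.2 Gates

The *entry cell* $c_0$ receives the one or two input wires. It is followed by $c_1,c_2$ and possibly $c_3$, and the last of these feeds the output wire. Each $c_j$ with $j\ge1$ has a weight $w>0$ and is either an *inverter* or a *rectifier*.

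- A linear gate with $\lambda>0$ has two inverters, of weights $\lambda,1$.
- A linear gate with $\lambda<0$ has three inverters, of weights $|\lambda|,1,1$.
- A rectifying gate has $\kappa=0$, and an inverter followed by a rectifier, both of weight $1$.

All the $c_j$ have $U=1$ and $D\ge3$. The reference of a cell $c_j$ of weight $w$ has nominal time $l_{c_j}-1$ and upstroke duration

$$\frac w{1+w}\cdot\frac{H_\uparrow}{H_\downarrow}\,D_{c_{j-1}}.$$

Its upstroke is thus $(1+w)/w$ times as steep as the downstroke of $c_{j-1}$. Choose the durations $D_{c_j}$ from the last cell backwards, so that this upstroke lasts longer than $D_{c_j}+1$. Then (3) holds for the reference.

Fix $\eta\in(0,\frac12]$ with $v_p-\eta H_\downarrow/3>v_1$. The nominal times are determined by $\tau_{c_1}=2$ and

$$\tau_{c_j}=l_{c_{j-1}}+\eta\ \text{ for an inverter},\qquad \tau_{c_j}=l_{c_{j-1}}\ \text{ for a rectifier}.$$

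So $c_j$ hears the downstroke or the corner of $c_{j-1}$, at a voltage above $v_1$. Since $\tau_{c_{j-1}}\ge\tau_{c_j}+\frac52$, cell $c_{j-1}$ does not hear $c_j$. Note that $l_{c_0}\ge\frac32$, and that the last cell has $\tau\le-\frac12$.

### 5.3 Timers

Let $U_*$ be a large constant. The twins have $\tau=0$ and $U=U_*$. The *driver* $P$ between them has $\tau=D=U=1$ and receives the wire carrying $y_i$. The twins hear the corner of $P$, and $P$ hears their upstrokes.

Put $U_r=3H_\uparrow/(2H_\downarrow)$. The two references have $\tau=-U_r/2$ and $U=U_r$, and the twins have $D=U_r/4$. Then (3) holds, and the downstroke of $P$ is $3/2$ times as steep as the upstroke of a reference.

### 5.4 Wires and remaining cells

The source $k$ of a wire is a twin or the last cell of a gate. A wire cell at depth $j\ge1$ has

$$\tau=\tau_k+j\varepsilon,\qquad D=\varepsilon/2,\qquad U=U_*,$$

where $\varepsilon$ times the largest depth is at most $1/4$. State cells are wire cells.

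Every wire cell has $\tau\le1/4$, and those on a wire leading to a driver have $\tau\le-1/4$. For large $U_*$, condition (3) therefore holds along every wire, including its last step into an entry cell or a driver.

Let $\alpha$ be a further cell, adjacent to none of the above, with $D=U=1$ and $\tau_\alpha=l_\omega-\sigma/2$. Choose $W$ so that, for all $\sigma<1$, all active intervals defined so far lie in $[-W,W]$.

All other cells are *fillers*. They have $D=U=1$, and $\tau=W+10$ or $\tau=W+20$ in a checkerboard pattern. They hear nobody and nobody hears them. The free cells are the references, the fillers and $\alpha$. We give the references $D=1$ as well.

## 6. Composing the modules

### 6.1 Phase dynamics

Shift each nominal waveform by $\sigma$ times the phase of its cell, with free phases equal to $0$. For bounded phases and small $\sigma$, the resulting input of a non-free cell $c$ at time $\tau_c+\sigma x_c$ is

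$$\theta_c+\sigma m_c f_c(x),\qquad m_c>0.\tag{6}$$

The function $f_c$ is read off from the slopes chosen in Section 5. In the table, $k$ is the cell that precedes $c$.

| Cell $c$ | $f_c(x)$ |
|---|---|
| wire or state cell | $x_c-x_k$ |
| entry cell | $x_c-\bar x-\kappa$ |
| inverter | $(1+w)x_c-w(x_c-x_k)=x_c+wx_k$ |
| rectifier | $2x_c-(x_c-x_k)_+$ |
| driver | $x_c-\frac13(x_a+x_{a'}+x_k-2)$ |
| twin | $x_c-\frac32(x_c-x_P)_+$ |

The constant terms in $f_c$ are our choice, and are compensated in the constant $\theta_c$. For small $\sigma$ we have $\theta_c>v_1$.

Call state cells and twins *slow*, and the other non-free cells *fast*. For a fast cell, $f_c$ equals $x_c-g_c$ times a factor in $[1,2]$, where $g_c$ is a Lipschitz function of the phases that $c$ hears. For a rectifier, $g_c=(-x_k)_+$.

Hearing is acyclic among the fast cells. The equations $x_c=g_c$ therefore determine *ideal values* $X_c$, which are rational piecewise linear functions of the slow phases. At the ideal values, each gate computes its intended function.

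The slow phases will stay in the region

$$-0.1\le z_q\le1.1,\qquad -0.1\le x_{a_i}\le2.1,\qquad 0<\delta_i\le0.4.\tag{7}$$

Let $B\ge3$ exceed $|X_c|+1$ on this region for every fast cell. Fix $\sigma$ so small that:

- all strict inequalities between nominal times used in Section 5 survive shifts by $2\sigma B$;
- for phases bounded by $2B$, the inputs (6) stay in a compact subinterval of $(v_1,\infty)$;
- the ERP of $\omega$ lasts longer than $2\sigma$.

The last parameter is a small rational $h>0$. Choose the $R_c$ so that

$$h_c=h^2\ \text{ for state cells},\qquad h_c=h^3\ \text{ for twins},\qquad h_c=h\ \text{ otherwise}.$$

From now on, constants in $O(\cdot)$ and $\Theta(\cdot)$ depend on the earlier choices, but not on $h$ or the beat number.

All free cells get $A_c=2W+40$. They have the same $h_c$ and $\beta_c$, so under the constant input $v_p$ they have exactly the same period. We define $T$ to be this period. For each other cell, choose a rational $A_c$ with

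$$|A_c+h_c\Phi(\theta_c)-T|\le h\,h_c,\tag{8}$$

using the same value for all twelve twins. This determines positive rational plateau durations and completes the definition of $\mathcal H$.

Beat $n$ starts at time $nT-W-5$. Let $\xi(x)$ be the state at the start of a beat in which every cell $c$ is on its plateau, with time $l_c+\sigma x_c+W+5$ remaining. The map $\xi$ is affine with rational coefficients. Write $\Delta_c(n)=x_c(n+1)-x_c(n)$.

**Lemma 6.1.** *Suppose beat $n$ starts in $\xi(x(n))$, where all phases are bounded by $B$ and the free phases are $0$. Then every cell fires once, the beat ends in $\xi(x(n+1))$, and the free phases remain $0$. Every other cell satisfies*

$$\Delta_c(n)=-\gamma\,\big(f_c(x(n))+O(h)\big),\qquad 0<\gamma=\Theta(h_c).\tag{9}$$

*Moreover, $\delta_i(n+1)=(1+O(h^3))\,\delta_i(n)$.*

*Proof.* Adjacent cells have distinct nominal times, so we can treat the cells in order of $\tau_c$. Near $e_c(n)$, a neighbor $k$ with a later nominal time follows its nominal waveform shifted by exactly $\sigma x_k(n)$. By induction, a neighbor with an earlier nominal time has already fired, and follows that waveform shifted by $\sigma x_k(n)+O(h)$.

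Hence Lemma 3.3 applies to $c$. A free cell has input exactly $v_p$. For any other cell, the input at $e_c(n)$ is (6) up to $O(h)$. By Lemma 3.3(a) and (8),

$$\sigma\Delta_c(n)=\ell+A_c-T=h_c\big(\Phi(\theta_c+\sigma m_cf_c)-\Phi(\theta_c)+O(h)\big).$$

The mean value theorem gives (9). All cells are back on the plateau before the beat ends.

Finally, the twins of a timer have *exactly the same input function* near their windows. Each has two neighbors on the plateau, the common neighbor $P$, and one of two references with identical voltages. They also have the same parameters. Lemma 3.3(b) gives the last claim. ∎

Call $x$ *admissible* if the free phases are $0$, (7) holds, and $|x_c-X_c|\le C_ch$ for every fast cell. The constants $C_c$ are chosen in the next proof.

**Lemma 6.2.** *For suitable $C_c$ and small $h$, if $x(n)$ is admissible and all $\delta_i(n+1)\le0.4$, then $x(n+1)$ is admissible.*

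*Proof.* Slow phases, and hence ideal values, move by $O(h^2)$ per beat. Let $\epsilon_c=|x_c-X_c|$ for fast cells and $\epsilon_c=0$ for the others. By (9), a fast cell satisfies

$$\epsilon_c(n+1)\le(1-\gamma)\epsilon_c(n)+\gamma\,C\Big(h+\max_{k\text{ heard by }c}\epsilon_k(n)\Big),\qquad\gamma=\Theta(h).$$

Here $C$ does not depend on the $C_c$. Choose $C_c\ge C(1+\max_kC_k)$ in topological order, with $C_k=0$ for cells that are not fast. Then take $h\le1/\max_cC_c$. The bounds on fast cells are preserved.

For state cells, (9) becomes

$$z_q(n+1)-z_q(n)=\gamma\,(F_q-z_q+O(h)),\qquad\gamma=\Theta(h^2).\tag{10}$$

This preserves $[-0.1,1.1]$. In a timer,

$$x_P=\tfrac13(2x_a+\delta+y-2)+O(h),\tag{11}$$

so $f_a=x_a-\frac12(x_a-\delta-y+2)_++O(h)$. This is negative for $x_a\le-0.05$ and positive for $x_a\ge2.05$. The steps of $x_a$ are $O(h^3)$, so $[-0.1,2.1]$ is preserved. Lags stay positive by Lemma 6.1. ∎

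### 6.2 Timer rates

Say that an admissible $x$ *selects* $q$ if $Z_q=1$ and $Z_r=0$ for all $r\ne q$. Then each timer is in one of two situations.

- If it fills in $q$, then $y=7$. By (7) and (11), $x_{a'}-x_P\le-0.7+O(h)$. Both twins fire before the corner of $P$, and their input has the slope $m_f=H_\downarrow/6$ supplied by the reference.
- If it drains in $q$, then $y=0$ and $x_a-x_P\ge0.5-O(h)$. Both twins listen during the downstroke of $P$, and their input has slope $m_d=-m_f/2$.

In either situation, the mean value theorem and Lemma 3.3(c) give

$$\delta(n+1)/\delta(n)=1+m\Lambda_m'(\tilde u).\tag{12}$$

Here $m$ is the relevant slope, and $\tilde u$ lies between the inputs at the openings of the two windows. So the lag is multiplied by $1-\Theta(h^3)$ when the timer fills, and by $1+\Theta(h^3)$ when it drains.

By (8), the equation $\Lambda_m(u_m)=T-A_a$ has a unique solution $u_m=\theta_a+O(h)$. Let $\lambda_f$ and $\lambda_d$ be the values of $1+m\Lambda_m'(u_m)$ for $m=m_f$ and $m=m_d$. Define

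$$\rho=-\frac{\log\lambda_f}{\log\lambda_d}=2+O(h),\qquad L_i=\frac{\log(0.2/\delta_i)}{\log\lambda_d}.$$

The numbers $\lambda_f,\lambda_d,\rho$ are the same for all six timers. They are computable, since $u_m$ is the root of a computable strictly monotone function.

Note that $E_i=0$ exactly when $L_i\ge0$. By Lemma 6.1, a level changes by at most a constant $K_0$ in any beat that starts at an admissible vector.

**Lemma 6.3.** *For small $h$ there is a constant $K_1$, depending only on $\mathcal H$, with the following property. If $x(n)$ is admissible and selects $q$ for $n_1\le n\le n_2$, then every timer satisfies*

$$|L_i(n_2)-L_i(n_1)-r_i(q)(n_2-n_1)|\le K_1.$$

The proof is in the Appendix. What matters is that $K_1$ does not grow with $n_2-n_1$.

### 6.3 Stages

An admissible $x$ is *settled in $p$* if $z_p\ge0.9$ and $z_r\le0.1$ for all $r\ne p$. It is *ready* for an edge $p\xrightarrow{i}q$ if it is settled in $p$, $0.2<\delta_i\le0.25$, and $L_j\ge K$ for all $j\ne i$.

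**Proposition 6.4.** *Fix a sufficiently small $h$ and then a sufficiently large integer $K$. If $x(0)$ is ready for $p\xrightarrow{i}q$, then the levels $L(0),L(1),\dots$ form a stage in the sense of Section 4. Throughout this stage, $x(n)$ is admissible and $z_r\le0.1$ for $r\ne p,q$. From some beat until the end of the stage, $x(n)$ is settled in $q$. If the stage ends properly, its last phase vector is ready for the corresponding edge.*

*Proof.* We use two consequences of (10).

- While $F_r=0$, the bound $z_r\le0.1$ is reached within $O(h^{-2})$ beats and is preserved.
- While $F_r=1$, the phase $z_r$ increases until $z_r\ge0.9$. This takes $O(h^{-2})$ beats, and the bound is then preserved.

*The switch from $p$ to $q$.* Assume for now that $E_j=0$ for all $j\ne i$ throughout the switch. The only edge labeled $i$ that leaves $p$ or $q$ is the given one. By (4) and induction on the beat, $F_r=0$ and $z_r\le0.1$ for all $r\ne p,q$.

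While $z_q\le0.6$, we have $F_p=1$. So $x$ selects $p$, and $\delta_i$ grows by a factor $1+\Theta(h^3)$ per beat. Within $O(h^{-3})$ beats, either $z_q>0.6$ or $\delta_i\ge0.3$.

From then on $F_q=1$. Indeed, no successor of $q$ equals $p$ or $q$, so the last term of (4) is $1$. As long as $z_q\le0.6$ we have $Z_p=E_i=1$, and afterwards $S(z_q-0.2)=1$.

Within $O(h^{-2})$ further beats we get $z_q\ge0.9$, hence $F_p=0$, and then $z_p\le0.1$. During these beats $\delta_i$ changes by a factor $1+O(h)$, so it stays below $0.4$. By Lemma 6.2, admissibility holds throughout.

Thus the heart settles in $q$ within $n_*=O(h^{-3})$ beats, where $n_*$ does not depend on $K$. Choose

$$K\ge(K_0+3)n_*+K_1+\log2/\log\lambda_d.$$

The levels $L_j$ with $j\ne i$ then stay positive for $n_*$ beats, which justifies the assumption. Also, every admissible vector has all levels at least $-K$.

*After the switch.* As long as the timers that drain in $q$ have nonnegative levels, (4) gives $F_q=1$ and $F_r=0$ for $r\ne q$. So the heart stays settled in $q$ up to and including the last beat of the stage. The lags of filling timers decrease. The lags of draining timers stay below $0.2(1+O(h^3))\le0.25$. Admissibility therefore persists, and a proper ending gives a ready vector.

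The switch contributes at most $(K_0+3)n_*$ to the error in (1). By Lemma 6.3, the rest of the stage contributes at most $K_1$. ∎

## 7. Limits of finite simulation for the heart

Fix $h$ and $K$ as in Proposition 6.4, and an integer $\Gamma$ as in Lemma 4.1. A phase vector *encodes* a configuration if it is ready for an edge and its levels, as a checkpoint for that edge, encode the configuration.

**Lemma 7.1.** *If $x$ encodes a configuration, then the execution from $\xi(x)$ reaches Bad if and only if $M$ halts from that configuration. Each step of $M$ takes at least one beat.*

*Proof.* By Proposition 6.4 and Lemma 4.1, the execution follows $M$ round by round, and it enters $q_H$ exactly when $M$ halts. Recall that $x_\omega=-z_{q_H}+O(h)$. Relative to $nT+l_\omega$, the corner of $\omega$ is at $\sigma x_\omega$. The window of $\alpha$ opens at $-\sigma/2$ and has length $O(h)$.

Before the switch to $q_H$ begins, $x_\omega\ge-0.2$. So $\omega$ is on its plateau throughout the window of $\alpha$. Once the heart has settled in $q_H$, we have $-1.2\le x_\omega\le-0.8$, and that window lies in the ERP of $\omega$. ∎

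**Proof of Theorem 3.1.** Given $\nu$, we compute a rational vector that encodes $(s_U,\nu,0)$ and is ready for the start edge.

Give timer $0^-$ the lag $0.25$. Require the other five levels to exceed $\Gamma$ and to satisfy (2) strictly. These conditions define a nonempty open set of lags: take $G_0$ large, make the absolute values in (2) vanish, and raise pairs $1$ and $2$ as far as needed. Since $\lambda_d$ and $\rho$ are computable, a search finds a rational point of this set.

Put $x_{a_i}=0$, let $z$ be the indicator vector of the start state, and give the fast cells their ideal values. Let $\xi_\nu$ be the corresponding rational state.

Part 1 follows from Lemma 7.1. A computable time bound would bound the halting time of $M$, which proves part 2.

Suppose a bisimulation respecting the modes had $Q$ classes. Every state that can reach Bad could then reach it in at most $Q$ transitions. Executions are deterministic and every beat contains a jump, so this contradicts part 2. The final assertion of the theorem follows from Lemma 6.1. ∎

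**Proof of Theorem 3.2.** Construct $\xi$ in the same way, from the configuration $(s_E,0,0)$. By Lemma 7.1, Bad is unreachable from $\xi$. The execution passes through encodings of $(s_E,\nu,0)$ for every even $\nu$. Infinitely many of them are ready for the same edge, which we fix.

Let $\mathcal I$ be a definable set that contains $\xi$ and is closed under transitions. Condition (2) makes sense for real counter values, so we may define

$$Y=\{\nu\in\mathbb R_{\ge0}:\ \text{some }x\text{ with }\xi(x)\in\mathcal I\text{ encodes }(s_E,\nu,0)\text{ for the fixed edge}\}.$$

Admissibility is semialgebraic, $\xi(\cdot)$ is affine, and the levels are definable in $\mathcal L_{\exp}$. Hence $Y$ is definable. It is unbounded, so by o-minimality it contains a half-line, and in particular an odd integer.

By Lemma 7.1, some state of $\mathcal I$ therefore reaches Bad. Since $\mathcal I$ is closed under transitions, it meets Bad. For the last assertion, take $\mathcal I$ to be the union of the blocks reachable from the block of $\xi$. ∎

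### 7.1 Example: the electrogram

An ICD does not observe modes. By Eq. (3) of [1], it observes a constant multiple of the electrogram

$$s(t)=\sum_c\Big(\frac1{\|p_c-p_0\|}-\frac1{\|p_c-p_1\|}\Big)\dot V_c(t),$$

where $p_c\in\mathbb Z^2$ is the position of cell $c$ and $p_0,p_1$ are the positions of the electrodes. Its sensing module compares $|s|$ with a threshold.

**Corollary 7.2.** *There are rational electrode positions and a rational threshold such that it is undecidable, given $\nu$, whether $|s(t)|$ ever reaches the threshold in the execution of $\mathcal H$ from $\xi_\nu$.*

*Proof.* All the derivatives $\dot V_c$ are bounded by a constant depending only on $\mathcal H$. In its window, $\dot V_\alpha$ is positive and decreases from $J=(v_p-v_0)/h-\beta_\alpha$. Elsewhere $|\dot V_\alpha|\le J/2$, since $h$ is small. Fix a rational $\epsilon>0$ such that $\epsilon|\dot V_\omega|\le J/2$ at all times.

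By the proof of Lemma 7.1, $|\dot V_\alpha-\epsilon\dot V_\omega|$ never exceeds $J$ if $M$ does not halt. It reaches $J+\epsilon b_\omega$ if $M$ halts.

Place $p_0$ at distance $\zeta$ from $\alpha$, and $p_1$ at distance $\zeta/\epsilon$ from $\omega$. As $\zeta\to0$, the signal $\zeta s$ converges to $\dot V_\alpha-\epsilon\dot V_\omega$, uniformly in $t$ and $\nu$. Take a small rational $\zeta$ and the threshold $(J+\epsilon b_\omega/2)/\zeta$. ∎

## 8. Conclusion

The bound on the duration of executions in [1] cannot be removed, even for one fixed finite heart with no device attached. Without it, reachability is undecidable, no finite bisimulation respects the modes, and definable abstractions can fail on a single safe execution.

Our heart is strongly heterogeneous and stores its counters in extremely small time lags. The results therefore do not cover homogeneous tissue or models with noise. They show that a complete procedure for unbounded time would have to rely on some further restriction of the model.

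## Appendix

**Proof of Lemma 6.3.** Fix a timer. Call a sequence *summable* if the sum of its absolute values over the interval is bounded by a constant depending only on $\mathcal H$. We use the following elementary fact. If $M_n\ge0$ has a bounded initial value and $M_{n+1}\le(1-\kappa)M_n+|r_n|$, with a fixed $\kappa>0$ and $r$ summable, then $M$ is summable.

*Reduction to $\Delta_a$.* We have exactly

$$\sigma\Delta_a(n)=\Lambda_m\big(u(e_a(n))\big)-\Lambda_m(u_m),$$

and likewise for $a'$. Since $\Lambda_m'$ is bounded away from zero, the value $\tilde u$ in (12) satisfies $|\tilde u-u_m|\le C(|\Delta_a|+|\Delta_{a'}|)$. Here and below, $C$ and $C'$ may depend on $h$. Smoothness of $\Lambda_m$ gives

$$|L_i(n+1)-L_i(n)-r_i(q)|\le C'\big(|\Delta_a(n)|+|\Delta_{a'}(n)|\big).$$

By (12) the lag is monotone on the interval, and it is bounded. So $\Delta_{a'}-\Delta_a$ is summable, and it suffices to prove that $\Delta_a$ is summable.

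*An exact recurrence.* Consider a cell $c$ that hears the same linear pieces of its neighbors' waveforms throughout its windows in beats $n$ and $n+1$. In both beats, $\sigma\Delta_c=\Lambda_m(u(e_c))+A_c-T$ with the same function $\Lambda_m$.

In beat $n$, the downstroke of a neighbor $k$ ends at $e_k(n)$, and its upstroke starts at $e_k(n+1)-A_k$. So $u(e_c(n))$ is exactly a constant plus $\sigma m_cf_c$, provided that neighbors heard on their upstroke enter $f_c$ with phase $x_k(n+1)$. Subtracting consecutive beats and using Lemma 3.3(c), we obtain

$$\Delta_c(n+1)=\Delta_c(n)-\gamma\,f_c^{\rm lin}(\tilde\Delta),\qquad 0<\gamma=\Theta(h_c).\tag{13}$$

Here $f_c^{\rm lin}$ is the linear part of the relevant piece of $f_c$. The entry $\tilde\Delta_k$ is $\Delta_k(n+1)$ if $k$ is heard on its upstroke, and $\Delta_k(n)$ otherwise, including for $k=c$. Unlike (9), this recurrence has no additive error.

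*Filling.* Twin $a$ fires before the corner of $P$. So (13) reads $\Delta_a(n+1)=(1-\gamma)\Delta_a(n)$, and $\Delta_a$ is summable.

*Draining.* In the last gate of (5), the inverter has ideal value $1$ and the rectifier has ideal value $0$. The rectifier therefore fires before the corner of the inverter. As in the filling case, its increments are summable.

The wire from this gate to the driver has no other inputs. Along it, (13) reads

$$\Delta_c(n+1)=(1-\gamma)\Delta_c(n)+\gamma\Delta_k(n+1).$$

By induction along the wire, the increments $\Delta_y$ of its last cell are summable. Hence so is

$$r_n=\tfrac13(\Delta_{a'}-\Delta_a+\Delta_y)(n+1).$$

For the twin and the driver, (13) gives

$$\Delta_a(n+1)=\Delta_a(n)+\gamma'\big(\tfrac12\Delta_a(n)-\tfrac32\Delta_P(n)\big),\qquad\gamma'=\Theta(h^3),$$

$$\Delta_P(n+1)=(1-\gamma)\Delta_P(n)+\gamma\big(\tfrac23\Delta_a(n+1)+r_n\big),\qquad\gamma=\Theta(h).$$

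With $\chi=\Delta_P-\frac23\Delta_a$, these equations become

$$\Delta_a(n+1)=(1-\tfrac12\gamma')\Delta_a(n)-\tfrac32\gamma'\chi(n),$$

$$\chi(n+1)=(1-\gamma)\Big(\chi(n)+\gamma'\big(\tfrac13\Delta_a(n)+\chi(n)\big)\Big)+\gamma r_n.$$

Put $M_n=|\Delta_a(n)|+|\chi(n)|$. For small $h$ we have $3\gamma'\le\gamma\le1$, so

$$M_{n+1}\le(1-\tfrac16\gamma')|\Delta_a(n)|+(1-\gamma+\tfrac52\gamma')|\chi(n)|+|r_n|\le(1-\tfrac16\gamma')M_n+|r_n|.$$

The gain $\gamma'$ is bounded below by a positive constant depending only on $\mathcal H$. Thus $M$, and with it $\Delta_a$, is summable. ∎
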